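\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\bh}{\mathbf h}
\newcommand{\bu}{\mathbf u}
\newcommand{\be}{\mathbf e}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bPsi}{\boldsymbol\Psi}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Trading Subjects for Arrays in Testing the Mean Matrix\\
of Transposable Data with Kronecker Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

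\begin{abstract}
The test of Touloumis, Tavar\'e and Marioni for the mean matrix of transposable data uses all $c$ columns of every subject. We study how far it can be improved when columns are measured selectively and sequentially, with at most $N$ subjects and $n$ measured columns (arrays), where $2\le N\le n$ and $n\ge 3c$. Suppose that the covariance matrix is dominated by a known Kronecker product, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the suitably scaled eigenvalues of its column factor on the contrasts under test. Using second moments only, we construct a procedure that detects squared Frobenius departures of order
\[
\frac{(\sum_a\lambda_a^2)^{1/2}}{N}+\frac{\sum_a\lambda_a}{\sqrt{Nn}}
+\frac{\sum_a\lambda_a\log(1+a)}{n}.
\]
The first two terms are necessary for every Kronecker covariance matrix. The third, which measures the entropy of the spectrum, is necessary for every spectrum under a suitable choice of eigenvectors, although not under every choice. Under exact Kronecker structure and fourth-moment conditions, a sufficiently large pilot sample replaces knowledge of the covariance matrix.
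\end{abstract}

\section{Introduction}\label{intro}

A multi-tissue expression study pays twice for its data: once to recruit each subject, and again for each tissue sample that is put on an array. If all tissues are assayed, a subject yields a gene-by-tissue matrix with dependence along both margins. \citet{TTM} developed a nonparametric test of whether the tissues in prespecified groups share a mean vector, and derived its power for such complete data. Their test spends the two resources in a fixed ratio. Here we ask what the best test can achieve for any ratio, and how the answer depends on the correlation between tissues.

Formally, let $\bX_1,\ldots,\bX_N$ be i.i.d.\ $r\times c$ matrices with mean $\bM$. The columns form $g$ given groups of sizes $c_1,\ldots,c_g\ge2$, and the hypothesis is
\begin{equation}\label{H0}
\mathrm H_0:\ \bM=[\bmu_1\mathbf 1_{c_1}^T,\ldots,\bmu_g\mathbf 1_{c_g}^T]
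\quad\text{for some }\bmu_1,\ldots,\bmu_g .
\end{equation}
Equivalently $\bM\bP=\mathbf 0$, where $\bP$ is the orthogonal projection of rank $d=c-g$ that centers the columns within groups. Like \citet{TTM}, we measure departures by $\|\bM\bP\|^2=\tr(\bM^T\bM\bP)$, with $\|\cdot\|$ the Frobenius or Euclidean norm. An \emph{array} is one column of one $\bX_i$. At most $n$ arrays may be observed, and each may be chosen in the light of the previous ones.

The difficulty is already visible with one group. If all tissues differ slightly, it pays to follow a few of them through many subjects. That design overlooks a single aberrant tissue, which calls for a broad search instead. Dependence changes this balance. An aberrant tissue is easier to see once correlated tissues of the same subject have been regressed out. However, those tissues cost arrays too, and since their means are unknown, the regression may remove the signal together with the noise.

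Our main contribution is a bound on the detectable departure, with matching lower bounds, that accounts for both budgets and for arbitrary Kronecker dependence. It involves three summaries of the column spectrum: its Euclidean norm, its sum and its entropy. The bound has the exact minimax order for every Kronecker covariance matrix if $n\ge3c$ and at least $\log_2^2c$ arrays are available per subject. With fewer arrays per subject it has the exact order for every spectrum, in the worst case over eigenvectors. It is notable that the entropy of the \emph{eigenvalues} is attainable, because the design can only observe whole columns and not eigenvector contrasts, and because this entropy can be bounded when that of the column variances is $\log c$.

For complete data the optimal order is known from minimax testing with unequal variances \citep{LLM}, and it is attained by statistics of the type introduced by \citet{BS} and \citet{CQ}. The closest work on selective measurement concerns adaptive sensing \citep{HCN,AC} and the search for a biased coin \citep{JHR}. For $c$ scalar means observed in independent unit noise, \citet{Castro} showed that a squared norm of order $c/n$ is necessary, and nearly sufficient when the sparsity is known. The first step of the procedure of \citet{GTV} attains this order up to logarithmic factors for signals of unknown shape. In these models every measurement has fresh noise, so there are no subjects and no dependence to exploit. \citet{CLS} sample subsets of a dependent vector adaptively, but in order to detect the correlation itself. \citet{KG} compare a within-subject and a between-subject design for sparse means under equicorrelation. We are not aware of earlier minimax results for the two budgets jointly under general column dependence.

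Section~\ref{main} gives the results and the procedure. Section~\ref{examples} treats three covariance structures, and Section~\ref{disc} discusses limitations. The proofs are in the appendices.

\section{Optimal Sampling for the Mean Matrix}\label{main}

Let $\bS_1$ and $\bS_2$ be positive definite, of sizes $r$ and $c$. Only $\bS_2\otimes\bS_1$ matters, so we scale the factors to have $\|\bS_1\|=1$. Put $\bPsi=\bP\bS_2\bP$, and let $\bl=(\lambda_1,\ldots,\lambda_d)$ list its positive eigenvalues in decreasing order. The model consists of all distributions with finite second moments such that
\begin{equation}\label{model}
\mathrm{cov}[\mathrm{vec}(\bX_i\bP)]\preceq\bPsi\otimes\bS_1
\end{equation}
in the positive semidefinite order. It contains the matrix-variate normal distributions with covariance matrix $\bS_2\otimes\bS_1$.

A \emph{procedure} observes at most $n$ columns of $\bX_1,\ldots,\bX_N$, one after another, and then accepts or rejects~\eqref{H0}. It may randomize, and it may return to earlier subjects. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A procedure \emph{detects} $\eps^2$ if its rejection probability is at most $\alpha$ under $\mathrm H_0$ and at least $1-\beta$ whenever $\|\bM\bP\|^2\ge\eps^2$. Let $\eps_*^2$ be the infimum of the values that can be detected in model~\eqref{model}. For a decreasing nonnegative sequence $\mathbf v$ put $H(\mathbf v)=\sum_av_a\log_2(1+a)$, and define
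\begin{equation}\label{rate}
\Delta=\frac{\|\bl\|_2}{N}+\frac{\|\bl\|_1}{\sqrt{Nn}}+\frac{H(\bl)}{n}.
\end{equation}
Unless stated otherwise, $C$ and the constants implied by $\asymp$ depend only on $\alpha$ and $\beta$.

\begin{theorem}\label{upper}
If $2\le N\le n$ and $n\ge3c$, then $\eps_*^2\le C\Delta$. The procedure that attains this bound requires $\bPsi$ but not $\bS_1$, and it has at most $\log_2N$ stages.
\end{theorem}

\begin{theorem}\label{lower}
Let $N\le n$. The following bounds hold even if the data are known to be matrix-variate normal with covariance matrix $\bS_2\otimes\bS_1$.
\begin{enumerate}
\item[(a)] For all $\bS_1$ and $\bS_2$,
\[
\eps_*^2\ge\frac1C\left(\frac{\|\bl\|_2}{N}+\frac{\|\bl\|_1}{\sqrt{Nn}}\right).
\]
\item[(b)] For every grouping and every $\lambda_1\ge\cdots\ge\lambda_d>0$, there is a $\bS_2$ for which $\bPsi$ has these eigenvalues and $\eps_*^2\ge\Delta/C$ for all $\bS_1$, $N$ and $n$.
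\item[(c)] If the correlation matrix of $\bS_2$ has smallest eigenvalue at least $\kappa>0$, then $\eps_*^2\ge\kappa\Delta/C$ for all $\bS_1$.
\end{enumerate}
\end{theorem}

\subsection{The procedure}\label{procedure}

A \emph{contrast} is a vector $\bu$ with $\bP\bu=\bu$. Contrasts carry the inner product $\langle\bu,\bu'\rangle=\bu^T\bPsi\bu'$, with norm $|\bu|$. For each unordered pair $f=\{a,b\}$ of columns in a group of size $c_q$, let $\bh_f=(\be_a-\be_b)/\sqrt{c_q}$, where the $\be_a$ are the coordinate vectors. Then $\sum_f\bh_f\bh_f^T=\bP$, and hence
\begin{equation}\label{frame}
\sum_f\|\bM\bh_f\|^2=\|\bM\bP\|^2,\qquad
\sum_f|\bh_f|^2=\|\bl\|_1,\qquad
\sum_{f,f'}\langle\bh_f,\bh_{f'}\rangle^2=\|\bl\|_2^2 .
\end{equation}
Lemma~\ref{anchors} in Appendix~A provides subspaces $\{\mathbf 0\}=V_0\subseteq V_1\subseteq\cdots\subseteq V_J$, the last containing all contrasts, such that $V_j$ is spanned by at most $2^{j+2}$ of the $\bh_f$. We call these pairs \emph{anchors}. If $\bh_{fj}$ is the residual of $\bh_f$ after projection on $V_j$ in the above inner product, the lemma also gives
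\begin{equation}\label{resid}
\sum_{j=0}^{J}R_j\le3H(\bl),\qquad\text{where }R_j=\sum_f|\bh_{fj}|^2 .
\end{equation}

Let $A\ge12$ be a constant and $\eps^2=C\Delta$. Let $T=2^L$ be the largest power of two not exceeding $\max\{2,\min(N/2,n/A)\}$, and set
\[
m=\max\Big\{1,\frac n{AT}\Big\},\qquad
y_j=64^j\,\frac{m\eps^2}{A\|\bl\|_1},\qquad
\ell_j=\max\{1,L-2j\}.
\]
Stage $\ell=1,\ldots,L$ has $2^\ell$ new subjects, so $2T-2\le N$ subjects are used in total. The two subjects of stage~1 are measured completely. Afterwards only the columns needed below are measured.

To \emph{test} contrasts $\bu_1,\ldots,\bu_k$ at stage $\ell$ with target $y$, form $\mathbf Y_i=\mathrm{vec}(\bX_i[\bu_1,\ldots,\bu_k])$ for the $t=2^\ell$ subjects of that stage, and compute
\[
G_t=\frac1{t(t-1)}\sum_{i\ne i'}\mathbf Y_i^T\mathbf Y_{i'} .
\]
This is the statistic of \citet{TTM} restricted to the chosen contrasts. The test \emph{signals} if $G_t>y/2$. The procedure has three parts, whose random selections are made in advance and independently.
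\begin{enumerate}
\item \emph{Dense test.} Select each pair $f$ with probability $\pi_f=\min\{1,m|\bh_f|^2/\|\bl\|_1\}$. Test the selected contrasts $\bh_f/\sqrt{\pi_f}$ jointly at stage $L$ with target $\eps^2/4$. Reject $\mathrm H_0$ on a signal.
\item \emph{Anchor tests.} For $1\le j\le J$, test an orthonormal basis of $V_j$ at stage $\ell_j$ with target $y_j/4^{j+1}$. Reject $\mathrm H_0$ on a signal.
\item \emph{Probes.} For $0\le j<J$, select each $(f,j)$ with probability $\pi_{fj}=\min\{1,Ay_j|\bh_{fj}|^2/\eps^2\}$. A selected probe enters at the first stage $\ell$ with $2^\ell y_j\ge A$. From then on, test $\bh_{fj}/|\bh_{fj}|$ at each stage with target $y_j$, and drop the probe as soon as it fails to signal. Reject $\mathrm H_0$ if it signals at stage $\ell_j$.
\end{enumerate}
If a stage would take the number of arrays above $n$, stop and reject $\mathrm H_0$.

Sampling at geometrically spaced signal levels is the work investment strategy of \citet{Levin}, in the sharpened form of \citet{BRY}. Dropping unpromising candidates follows \citet{HCN}, and the anchors come from volume sampling \citep{DRVW,GS}. The step that joins these ideas is Lemma~\ref{chain}. It shows that, unless an anchor test has a detectable signal, regression preserves the signal of each pair up to the level at which that pair should be probed.

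\subsection{Remarks}

Since $H(\bl)\le\|\bl\|_1\log_2c$, the last term of~\eqref{rate} is at most the second when $n\ge N\log_2^2c$. In that range Theorems~\ref{upper} and~\ref{lower}(a) match for every Kronecker covariance matrix. While the second term dominates, only the product $Nn$ matters: multiplying the number of subjects by some factor divides the order of the required number of arrays by the same factor.

With $n$ arrays, a complete design has $n/c$ subjects. By Theorem~\ref{lower}(a), no test based on it detects less than order $c\|\bl\|_2/n$. If subjects are plentiful, say $N=n$, Theorem~\ref{upper} detects $3CH(\bl)/n$. As $H(\bl)\le\sqrt c\,\|\bl\|_2\log_2c$, the improvement is at least of order $\sqrt c/\log c$ for every Kronecker covariance matrix. By Theorem~\ref{lower}(a), it is at most of order $c\|\bl\|_2/\|\bl\|_1\le c$.

Let $p_a=\lambda_a/\|\bl\|_1$, and let $S=-\sum_ap_a\log_2p_a$ be the von Neumann entropy of $\bPsi/\tr(\bPsi)$. Then $H(\bl)\asymp\|\bl\|_1(1+S)$. Indeed, $p_a\le1/a$ gives $S\ge\sum_ap_a\log_2a$, and Gibbs' inequality with the weights $1/(2a^2)$ gives $S\le1+2\sum_ap_a\log_2a$.

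\subsection{Unknown covariance matrices}

The procedure needs $\bPsi$ only up to a constant factor in the semidefinite order, and the rows act as replicates for estimating it. The next result covers the nonparametric model of \citet{TTM} when its covariance matrix is a Kronecker product.

\begin{theorem}\label{pilot}
Let $\bX_i=\bM+\bS_1^{1/2}\mathbf Z_i\bS_2^{1/2}$. Assume that the entries of $\mathbf Z_i$ have mean $0$, variance $1$ and fourth moment at most a known $B\ge3$, and that their mixed moments up to order four factorize. Let $r_0\ge1$ be a known lower bound for $\tr^2(\bS_1)/\tr(\bS_1^2)$. There is a constant $C'=C'(\alpha,\beta,B)$ such that, if $N\le n$ and
\[
\min\{N,n/c\}\ge C'(1+d^2/r_0),
\]
then a procedure that uses no further knowledge of $\bS_1$ or $\bS_2$ has level $\alpha$, and has power at least $1-\beta$ whenever $\|\bM\bP\|^2\ge C'\Delta$.
\end{theorem}

The choice $r_0=1$ is always valid. If $r_0\ge d^2$, as with many weakly dependent genes, a bounded number of complete subjects suffices as a pilot.

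\section{Three Examples}\label{examples}

In each example there is one column group, $\bS_1$ is arbitrary with $\|\bS_1\|=1$, and the budgets satisfy $2\le N\le n$ and $n\ge3c$.

\subsection{Exchangeable tissues}
The simulations of \citet{TTM} use $\bS_2=(\bI_c+\mathbf 1_c\mathbf 1_c^T)/2$. Here every $\lambda_a$ equals $1/2$, and Theorem~\ref{lower}(c) applies with $\kappa=1/2$. Thus
\[
\eps_*^2\asymp\frac{\sqrt c}N+\frac c{\sqrt{Nn}}+\frac{c\log c}n .
\]
For given $N$, the complete-data order $\sqrt c/N$ requires a fixed fraction of all $Nc$ arrays. For given $n$, additional subjects help until each contributes about $\log^2c$ arrays.

\subsection{Spatially ordered fragments}
Let $\bS_2$ have entries $\min(a,b)/c$, so that noise accumulates along a line of tissue fragments. Then $c\bPsi$ is the pseudo-inverse of the Laplacian of a path, and $\lambda_a=\{4c\sin^2(\pi a/(2c))\}^{-1}\asymp c/a^2$. All three summaries of $\bl$ are of order $c$, so $\eps_*^2\asymp c/N$. Hence $\max(N,3c)$ arrays attain the same order as all $Nc$ arrays, against every alternative and with no logarithmic loss.

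\subsection{A case in which the eigenvectors matter}\label{cube}
Let $k\ge2$ and $c=2^k$, and let the rows of the $c\times k$ matrix $\mathbf S$ run through $\{-1,1\}^k$. Put $\bPi=\mathbf S\mathbf S^T/c$ and $\bS_2=\bPi+\eta\bI_c$ with $\eta=1/(nc^2)$, and take $N=n$. Then $\bPsi$ has $k$ eigenvalues equal to $1+\eta$ and the other positive ones equal to $\eta$, so $\Delta\asymp(k\log k)/n$. Appendix~C shows that nevertheless $\eps_*^2\asymp k/n$. Theorem~\ref{lower}(b) therefore cannot be extended to all eigenvectors.

\section{Discussion}\label{disc}

Under a known Kronecker bound, the statistic of \citet{TTM} has the optimal order for the subjects it uses, but not for the arrays it uses. Formula~\eqref{rate} describes the exchange between the two resources. It is sharp for every spectrum in the worst case over eigenvectors, and it is within a factor of order $\log c$ of the optimum for every individual covariance matrix.

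These results concern orders of magnitude. The constants come from Chebyshev's inequality and are large, and we make no claim of a practical gain for a handful of tissues. Two questions remain open. One is the exact order for prescribed eigenvectors when $n<N\log_2^2c$. The other is the optimal order for a covariance matrix that is far from every Kronecker product, where~\eqref{model} can be a wasteful bound.

\appendix
\section{Proof of Theorem~\ref{upper}}

\begin{lemma}\label{cheb}
Let $G_t$ be computed from $t\ge2$ i.i.d.\ vectors with mean $\boldsymbol\delta$ and covariance matrix $\boldsymbol\Gamma$. Let $\|\boldsymbol\Gamma\|\le\gamma$, $y>0$ and $\zeta=\gamma/(ty)$. If $\boldsymbol\delta=\mathbf 0$, then $\Pr(G_t>y/2)\le16\zeta^2$. If $\|\boldsymbol\delta\|^2\ge y$, then $\Pr(G_t\le y/2)\le32\zeta$.
\end{lemma}

\begin{proof}
We have $\E G_t=\|\boldsymbol\delta\|^2$ and
\[
\mathrm{Var}[G_t]=\frac{2\|\boldsymbol\Gamma\|^2}{t(t-1)}
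+\frac{4\boldsymbol\delta^T\boldsymbol\Gamma\boldsymbol\delta}t
\le\frac{4\gamma^2}{t^2}+\frac{4\gamma\|\boldsymbol\delta\|^2}t .
\]
Chebyshev's inequality gives the bounds $16\zeta^2$ and $\min\{1,16(\zeta^2+\zeta)\}\le32\zeta$.
\end{proof}

The Frobenius norm is monotone on positive semidefinite matrices. By~\eqref{model}, for a test of $\bu_1,\ldots,\bu_k$ we may therefore take $\gamma^2=\sum_{a,b}\langle\bu_a,\bu_b\rangle^2$.

\begin{lemma}\label{anchors}
There are subspaces $V_0,\ldots,V_J$ as described in Section~\ref{procedure} that satisfy~\eqref{resid}.
\end{lemma}

\begin{proof}
For each $k\ge1$, some set of at most $2k$ pairs leaves a total squared residual of at most $2\sum_{a>k}\lambda_a$. This is a case of the theorem of \citet{GS}, and we include the short argument. If $2k\ge d$, take a basis. Otherwise draw a set of $l=2k$ pairs with probability proportional to its Gram determinant. Adjoining a pair multiplies this determinant by the squared residual of that pair. The Gram matrix of all the $\bh_f$ has positive eigenvalues $\bl$, so its principal minors of order $l$ sum to the elementary symmetric polynomial $s_l(\bl)$. The expected total squared residual is thus $(l+1)s_{l+1}(\bl)/s_l(\bl)$. Every set of $l+1$ indices has at least $k+1$ members exceeding $k$, whence $(k+1)s_{l+1}\le s_l\sum_{a>k}\lambda_a$. This proves the assertion.

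Let $V_j$ be spanned by the sets obtained for $k=2,4,\ldots,2^j$, and let $J\ge1$ be minimal with $2^{J+1}\ge d$. At most $2^{j+2}$ pairs are used for $V_j$, and
\[
\sum_jR_j\le\|\bl\|_1+2\sum_{j\ge1}\sum_{a>2^j}\lambda_a
\le\|\bl\|_1+2\sum_a\lambda_a\log_2a\le3H(\bl).\qedhere
\]
\end{proof}

For a nonzero contrast put $x(\bu)=\|\bM\bu\|^2/|\bu|^2$. Let $a_j$ be the sum of $\|\bM\bu\|^2$ over an orthonormal basis of $V_j$, which is the mean of the $j$th anchor statistic. By the Cauchy--Schwarz inequality, $\|\bM\bu\|^2\le a_j|\bu|^2$ on $V_j$. Call a pair \emph{heavy} if $x(\bh_f)\ge y_0$, and \emph{light} otherwise.

\begin{lemma}\label{chain}
Suppose that $a_j<y_j/4^{j+1}$ for $1\le j\le J$. Then each heavy pair $f$ has a level $j=j(f)<J$ such that
\[
x(\bh_{fj})\ge y_j\qquad\text{and}\qquad y_j|\bh_{fj}|^2\ge\|\bM\bh_f\|^2/512 .
\]
\end{lemma}

\begin{proof}
Suppose that $i<J$, $\bh_{fi}\ne\mathbf 0$ and $x(\bh_{fi})\ge2y_{i+1}$. The difference $\bh_{fi}-\bh_{f,i+1}$ is the projection of $\bh_{fi}$ on $V_{i+1}$, so
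\[
\|\bM(\bh_{fi}-\bh_{f,i+1})\|^2\le a_{i+1}|\bh_{fi}|^2\le4^{-i-2}\|\bM\bh_{fi}\|^2 .
\]
Consequently
\begin{equation}\label{step}
\|\bM\bh_{f,i+1}\|\ge(1-2^{-i-2})\|\bM\bh_{fi}\|>0 .
\end{equation}
Since $|\bh_{f,i+1}|\le|\bh_{fi}|$, we also get $x(\bh_{f,i+1})\ge(3/4)^2\,2y_{i+1}\ge y_{i+1}$.

Start from $\bh_{f0}=\bh_f$ and repeat this step as long as it applies. Because $\bh_{fJ}=\mathbf 0$, \eqref{step} forces a first $j<J$ with $x(\bh_{fj})<2y_{j+1}=128y_j$. At that level $x(\bh_{fj})\ge y_j$. Moreover $\|\bM\bh_{fj}\|\ge\|\bM\bh_f\|/2$ by~\eqref{step}, as $\sum_{i\ge0}2^{-i-2}=1/2$. Hence $128y_j|\bh_{fj}|^2\ge\|\bM\bh_f\|^2/4$.
\end{proof}

We now analyze the procedure without the limit on arrays. Imposing the limit can only increase the power, and it adds to the level at most the null probability of exceeding $n$ arrays. We shall choose $A$ large and then $C$ large.

\paragraph{Preliminary bounds.}
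The definitions and $N\le n$ give $T\ge N/(2A)$ and $mT\ge n/A$. Therefore
\begin{equation}\label{w}
w:=\frac{Ty_0}{\sqrt m}=\frac{T\sqrt m\,\eps^2}{A\|\bl\|_1}\ge\frac C{2A^2},
\qquad 2^{\ell_j}y_j\ge16^jw\sqrt m .
\end{equation}
Take $C\ge2A^3$, so that each probe of level $j$ enters no later than stage $\ell_j$. The expected number $k_j$ of these probes satisfies
\begin{equation}\label{kj}
k_j\le Ay_jR_j/\eps^2\le64^jm .
\end{equation}
For the dense test, $\gamma^2$ is the sum of $\langle\bh_f,\bh_{f'}\rangle^2/(\pi_f\pi_{f'})$ over selected $f$ and $f'$. By~\eqref{frame},
\[
\E\gamma^2\le\|\bl\|_2^2+\sum_{f:\pi_f<1}|\bh_f|^4/\pi_f\le\|\bl\|_2^2+\|\bl\|_1^2/m .
\]
Its ratio $\zeta_0=4\gamma/(T\eps^2)$ in Lemma~\ref{cheb} thus has $\E\zeta_0^2\le96A^2/C^2$. For the $j$th anchor test, $\gamma^2=\dim V_j\le2^{j+2}$, and~\eqref{w} gives a ratio $\zeta_j\le8\cdot2^{-j}/w$. For a probe, $\gamma=1$.

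\paragraph{Level.}
Under $\mathrm H_0$ all contrasts have mean zero. By Lemma~\ref{cheb}, \eqref{w} and~\eqref{kj}, the probability of rejection is at most
\[
16\E\zeta_0^2+16\sum_{j\ge1}\zeta_j^2+\sum_{j\ge0}\frac{16k_j}{(2^{\ell_j}y_j)^2}
\le\frac{1536A^2}{C^2}+\frac{342}{w^2}+\frac{22}{w^2}.
\]

\paragraph{Number of arrays under $\mathrm H_0$.}
Stage~1 uses $2c\le2n/3$ arrays. If $T=2$ there is no other stage. Otherwise $mT=n/A$, and we count the arrays used after stage~1.

The dense test uses at most $2mT$ arrays on average. The anchors of level $j\ge1$ involve at most $2^{j+3}$ columns. They are needed, for anchor tests or for probes, only in stages $2,\ldots,\ell_j$, which contain at most $2T4^{-j}$ subjects. All anchors together therefore cost at most $16T$.

Given the anchors, a probe costs two arrays per subject. Let $s$ be its entry stage. If $s>1$, then $2^s<2A/y_j$, so that stage costs at most $4A/y_j$. If $s=1$, that stage is already paid for. The probe is measured at stage $\ell+1>s$ only if it signalled at stage $\ell$. Its expected later cost is thus at most
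\[
\sum_{\ell\ge s}2\cdot2^{\ell+1}\frac{16}{(2^\ell y_j)^2}
=\frac{128}{2^sy_j^2}\le\frac{128}{Ay_j}\le\frac A{y_j}.
\]
By~\eqref{kj} and~\eqref{resid}, the expected cost of all probes is at most $15A^2H(\bl)/\eps^2\le15A^2n/C$. By Markov's inequality, the later stages use more than $n/3$ arrays with probability at most $54/A+45A^2/C$.

\paragraph{Power.}
Let $\|\bM\bP\|^2\ge\eps^2$, and let $b$ be the sum of $\|\bM\bh_f\|^2$ over light pairs. There are three cases.

First, if $a_j\ge y_j/4^{j+1}$ for some $j$, that anchor test fails to signal with probability at most $32\zeta_j\le128/w$.

Second, suppose that $b\ge\eps^2/2$. The sum of $\|\bM\bh_f\|^2/\pi_f$ over the selected light pairs has mean $b$. Its variance is at most
\[
\sum_{f\text{ light},\ \pi_f<1}\frac{\|\bM\bh_f\|^4}{\pi_f}
\le\frac{y_0\|\bl\|_1}m\,b=\frac{\eps^2b}A .
\]
It is therefore below $\eps^2/4$ with probability at most $8/A$. The dense test fails to signal with probability at most $8/A+32\E\zeta_0$.

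In the remaining case Lemma~\ref{chain} applies, and by~\eqref{frame} the heavy pairs satisfy $\sum_f\|\bM\bh_f\|^2\ge\eps^2/2$. For these pairs $\pi_{f,j(f)}\ge\min\{1,A\|\bM\bh_f\|^2/(512\eps^2)\}$. Hence none of the probes $(f,j(f))$ is selected with probability at most $e^{-A/1024}$. Condition on the selections and fix one such probe. Since $x(\bh_{fj})\ge y_j$, it is dropped with probability at most $\sum_{\ell\ge s}32/(2^\ell y_j)\le64/A$. If it is not dropped, $\mathrm H_0$ is rejected.

All the error bounds above become arbitrarily small when first $A$ and then $C$ is taken large. This proves the theorem.\qed

\section{Proof of Theorem~\ref{lower}}

Rotate the rows so that $\bS_1=\mathrm{diag}(w_1,\ldots,w_r)$, where $\sum_kw_k^2=1$. Put $\delta=(1-\alpha-\beta)/3$. For a procedure and a prior on $\bM$, let $\KL=\E_0[-\log\Lambda]$. Here $\E_0$ refers to $\bM=\mathbf 0$, and $\Lambda$ is the likelihood ratio of the observations, averaged over the prior. The procedure cannot detect $\eps^2$ if
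\begin{equation}\label{lecam}
\KL\le2\delta^2\qquad\text{and}\qquad\Pr(\|\bM\bP\|^2<\eps^2)\le\delta .
\end{equation}
Otherwise its average power would be at most $\alpha+\delta$ by Pinsker's inequality, and also at least $1-\beta-\delta$.

\subsection{Part (a)}
Write $\bX_i=\bS_1^{1/2}(\boldsymbol\Theta+\mathbf Z_i)\bS_2^{1/2}$ with $\mathbf Z_i$ standard normal. Column $b$ of subject $i$ reveals $(\boldsymbol\Theta+\mathbf Z_i)\bS_2^{1/2}\be_b$. Apply the Gram--Schmidt process, in the Euclidean inner product, within each subject. The $t$th array is then equivalent to $\mathbf y_t=(\boldsymbol\Theta+\mathbf Z_i)\mathbf v_t$, where the unit vector $\mathbf v_t$ is determined by the past and is orthogonal to the earlier vectors of that subject. Given the past, $\mathbf y_t\sim\mathrm N(\boldsymbol\Theta\mathbf v_t,\bI_r)$. Put
\[
\mathbf F=\sum_t\mathbf v_t\mathbf v_t^T,\qquad\mathbf s_k=\sum_ty_{tk}\mathbf v_t .
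\]
Then $\mathbf F\preceq N\bI_c$ and $\tr(\mathbf F)\le n$. Orthogonality of martingale increments gives $\E_0[\mathbf s_k\mathbf s_k^T]=\E_0\mathbf F$.

Let the rows of $\boldsymbol\Theta$ be independent $\mathrm N(\mathbf 0,w_k\bK)$ vectors for a fixed $\bK\succeq0$. Put $\mathbf A=\bK^{1/2}\mathbf F\bK^{1/2}$ and $\mathbf z_k=\bK^{1/2}\mathbf s_k$. A Gaussian integral gives
\begin{align*}
-2\log\Lambda
&=\sum_k\left\{\log\det(\bI_c+w_k\mathbf A)
-w_k\mathbf z_k^T(\bI_c+w_k\mathbf A)^{-1}\mathbf z_k\right\}\\
&\le\sum_k\left\{w_k\tr(\mathbf A)-w_k\|\mathbf z_k\|^2
+w_k^2\mathbf z_k^T\mathbf A\mathbf z_k\right\}.
\end{align*}
The first two terms cancel in expectation, and $\mathbf A\preceq N\bK$. Hence
\begin{equation}\label{klg}
\KL\le\tfrac12N\,\E_0\tr(\bK^2\mathbf F).
\end{equation}

Let $\mathbf D=\bS_2^{1/2}\bP\bS_2^{1/2}$, whose positive eigenvalues are $\bl$. Under the prior, $U=\|\bM\bP\|^2$ is a nonnegative combination of independent $\chi_1^2$ variables, with mean $\tr(\bK\mathbf D)$. Thus $\E\exp(-tU/\E U)\le(1+2t)^{-1/2}$ for $t>0$. Taking $t=1/(2\rho)$ shows that $\Pr(U\le\rho\,\E U)\le\sqrt{e\rho}$. The second condition in~\eqref{lecam} therefore holds with $\eps^2=\delta^2\tr(\bK\mathbf D)/e$. By~\eqref{klg}, the first holds for both
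\[
\bK=\frac{2\delta}{N\|\bl\|_2}\mathbf D\qquad\text{and}\qquad\bK=\frac{2\delta}{\sqrt{Nn}}\bI_c .
\]
These choices give $\tr(\bK\mathbf D)=2\delta\|\bl\|_2/N$ and $2\delta\|\bl\|_1/\sqrt{Nn}$, which proves (a).

\subsection{An entropy bound for independent sources}

\begin{lemma}\label{entropy}
Let $v_1\ge\cdots\ge v_D>0$. Suppose that a procedure makes at most $n$ sequential draws, and that a draw from source $a$ returns a fresh $\mathrm N(\bmu_a,v_a\bS_1)$ vector. There is a constant $C_1=C_1(\alpha,\beta)$ such that, if $H(\mathbf v)\ge C_1\|\mathbf v\|_1$, no procedure has level $\alpha$ at $\bmu_1=\cdots=\bmu_D=\mathbf 0$ and power $1-\beta$ whenever $\sum_a\|\bmu_a\|^2\ge H(\mathbf v)/(C_1n)$.
\end{lemma}

\begin{proof}
Under the null hypothesis, represent the successive standardized draws from source $a$ as the unit increments of a standard Brownian motion $\mathbf W_a$ in $\mathbb R^r$. Let $T_a$ be the number of these draws, so that $\sum_aT_a\le n$. It is a bounded stopping time for the filtration of $\mathbf W_a$, enlarged at time zero by the other sources and the randomization. Define
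\[
Q_a(t)=\sum_kw_k\{W_{ak}(t)^2-t\},\qquad Q_a^*=\sup_{t\le T_a}Q_a(t).
\]
The martingale $Q_a$ has quadratic variation $[Q_a]_{T_a}\le4T_a\sum_kw_k^2\sup_{t\le T_a}W_{ak}(t)^2$. Doob's inequality gives $\E_0\sup_{t\le T_a}W_{ak}(t)^2\le4\E_0T_a$, so $\E_0[Q_a]_{T_a}^{1/2}\le4\E_0T_a$ by the Cauchy--Schwarz inequality. The Burkholder--Davis--Gundy inequality \citep[Chapter~IV]{RY} bounds the expected supremum of a continuous martingale started at zero by a universal multiple of the expected square root of its quadratic variation. Hence, for a universal $C_2$,
\begin{equation}\label{bdg}
\sum_a\E_0Q_a^*\le C_2n .
\end{equation}

\emph{One source.} Fix $s>0$ and $0<p\le1/2$. With probability $1-p$ let $\bmu_a=\mathbf 0$. Otherwise let its coordinates be $\pm w_k\sqrt{sv_a}$ with independent fair signs, so that $\|\bmu_a\|^2=sv_a$. Source $a$ then contributes to $\Lambda$ the factor $1+p\{Z(T_a)-1\}$, where
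\[
Z(t)=\prod_k\cosh\{\sqrt{sw_k}\,W_{ak}(t)\}\,e^{-sw_kt/2}.
\]
This is a continuous martingale with $Z(0)=1$. Since $\log\cosh u\le u^2/2$, it satisfies $\log Z\le sQ_a/2$. By optional stopping, the contribution of the source to $\KL$ is $\E_0\psi(p\{Z(T_a)-1\})$, where $\psi(u)=u-\log(1+u)\le\min(u^2,|u|)$ for $u\ge-1/2$.

Let $\sigma$ be the first time that $Z$ equals $2$, and put $Z'=Z(T_a\wedge\sigma)\in(0,2]$. The event $\{\sigma>T_a\}$ contributes at most
\[
p^2\E_0|Z'-1|=2p^2\E_0(Z'-1)_+\le4p^2\E_0(\log Z')_+\le2p^2s\,\E_0Q_a^* .
\]
Its complement contributes at most $p\,\E_0[Z(T_a)+1;\sigma\le T_a]=3p\Pr_0(\sigma\le T_a)$. On that event $sQ_a^*\ge2\log2>1$. The contribution of source $a$ is therefore at most
\begin{equation}\label{one}
2p^2s\,\E_0Q_a^*+3p\,{\Pr}_0(sQ_a^*>1).
\end{equation}

\emph{A family of priors.} Put $V=\|\mathbf v\|_1$, $K=2/\delta$ and $\eps^2=H(\mathbf v)/(C_1n)$. For $j\ge1$ let $F_j=\sum_{a>K2^j}v_a$, and let $\mathcal J=\{j\ge1:F_j\ge4V2^{-j/2}\}$. Index $a$ occurs in at least $\log_2(a/K)-1$ of the $F_j$, and the $F_j$ with $j\notin\mathcal J$ sum to at most $10V$. Thus, for $C_1$ large,
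\begin{equation}\label{sumF}
\sum_{j\in\mathcal J}F_j\ge H(\mathbf v)-(12+\log_2K)V\ge H(\mathbf v)/2 .
\end{equation}
For $j\in\mathcal J$, prior $j$ sets $\bmu_a=\mathbf 0$ for $a\le K2^j$. It treats the other sources independently as above, with
\[
s_j=\frac{2^j\eps^2}V,\qquad p_j=\frac{2\eps^2}{s_jF_j}\le2^{-1-j/2}.
\]
For these sources $v_a\le V/a$ gives $s_jv_a\le\eps^2/K$. Hence $\sum_a\|\bmu_a\|^2$ has mean $2\eps^2$ and variance at most $2\eps^4/K$, and it is below $\eps^2$ with probability at most $\delta$.

Let $\KL_j$ correspond to prior $j$. The variables $Q_a^*$ do not depend on $j$. Also $\sum_jp_j\le2$, and the terms of the geometric sequence $1/s_j$ that lie below $Q_a^*$ sum to at most $2Q_a^*$. By~\eqref{one} and~\eqref{bdg},
\[
\sum_{j\in\mathcal J}F_j\KL_j
\le2\eps^2\sum_a\E_0\Big[2Q_a^*\sum_{j\in\mathcal J}p_j
+3\sum_{j\in\mathcal J}s_j^{-1}1\{s_j^{-1}<Q_a^*\}\Big]
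\le20C_2\eps^2n .
\]
By~\eqref{sumF}, some $j$ has $\KL_j\le40C_2/C_1$. This is at most $2\delta^2$ for $C_1$ large, and the argument for~\eqref{lecam} completes the proof.
\end{proof}

\subsection{Parts (b) and (c)}
If two decreasing sequences satisfy $x_a\le v_{\lceil a/3\rceil}$ for all $a$, then
\begin{equation}\label{six}
H(\mathbf x)\le6H(\mathbf v),
\end{equation}
because $1+3k\le(1+k)^2$ for $k\ge1$. Put $D=\sum_q\lfloor c_q/2\rfloor$, so that $d/2\le D\le d$.

For (b), choose $D$ disjoint within-group pairs of columns, and let $\bu_1,\ldots,\bu_D$ be their difference vectors divided by $\sqrt2$. Extend them to a Euclidean orthonormal basis $\bu_1,\ldots,\bu_d$ of the contrasts, and set
\[
\bS_2=\sum_{a=1}^d\lambda_a\bu_a\bu_a^T+\bI_c-\bP .
\]
Consider means $\bM=\sum_{a\le D}\bmu_a\bu_a^T$, for which $\|\bM\bP\|^2=\sum_a\|\bmu_a\|^2$. The vectors $\bX_i\bu_a$ with $a\le D$ are independent $\mathrm N(\bmu_a,\lambda_a\bS_1)$. The rest of $\bX_i$ is independent of them and has a known law, so it can be simulated. Each column of $\bX_i$ involves at most one of these $D$ vectors. Any procedure is therefore of the kind in Lemma~\ref{entropy}, with $\mathbf v=(\lambda_1,\ldots,\lambda_D)$. Here $\|\mathbf v\|_1\le\|\bl\|_1$, and $H(\mathbf v)\ge H(\bl)/6$ by~\eqref{six}.

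For (c), let $\sigma_b^2$ be the diagonal entries of $\bS_2$, so that $\bS_2\succeq\kappa\,\mathrm{diag}(\sigma_b^2)$ and $\kappa\le1$. The data can be generated by adding independent noise to data with column covariance matrix $\kappa\,\mathrm{diag}(\sigma_b^2)$. In group $q$, take as sources the $\lfloor c_q/2\rfloor$ columns of largest variance, and give the other columns mean zero. The Cauchy--Schwarz inequality yields $\|\bM\bP\|^2\ge\frac12\sum_a\|\bmu_a\|^2$. We are again in the setting of Lemma~\ref{entropy}, with $\mathbf v$ listing the values $\kappa\sigma_b^2$ of the sources. Since $P_{bb}\ge1/2$, we have $\|\mathbf v\|_1\le2\|\bl\|_1$.

Let $\mathbf x$ list all the $\sigma_b^2$ in decreasing order. Each column can be assigned to a source of no smaller variance, with at most three columns per source. So~\eqref{six} gives $H(\mathbf v)\ge\kappa H(\mathbf x)/6$. The tail sums of $\mathbf x$ dominate those of the eigenvalues of $\bS_2$ by Schur's majorization theorem, and the latter dominate those of $\bl$ by interlacing. As $H$ is a positive combination of tail sums, $H(\mathbf x)\ge H(\bl)$.

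In both cases it remains to show that $\eps_*^2$ is at least a constant multiple of $H(\mathbf v)/n$. If $H(\mathbf v)\ge C_1\|\mathbf v\|_1$, this is Lemma~\ref{entropy}. Otherwise $H(\mathbf v)/n\le2C_1\|\bl\|_1/\sqrt{Nn}$, and it follows from (a). Combining this bound with (a) proves (b) and (c).\qed

\section{Remaining Proofs}

\subsection{Proof of Theorem~\ref{pilot}}
Measure $4t$ subjects completely, and put $\mathbf D_i=(\bX_{2i}-\bX_{2i-1})\bP/\sqrt2$ for $i\le2t$. The vector $\mathbf z=\mathrm{vec}(\mathbf Z_2-\mathbf Z_1)/\sqrt2$ satisfies the same moment conditions as $\mathrm{vec}(\mathbf Z_1)$. Expanding moments gives
\[
\mathrm{Var}[\mathbf z^T\mathbf A\mathbf z]\le B\|\mathbf A\|^2,\qquad
\E(\mathbf a^T\mathbf z)^4\le B\|\mathbf a\|^4
\]
for all fixed $\mathbf A$ and $\mathbf a$. Let $\tau=\tr(\bS_1)$, so that $\tau^2\ge r_0$. The matrix $\widehat\bK=(2t)^{-1}\sum_i\mathbf D_i^T\mathbf D_i$ has mean $\tau\bPsi$. In a basis of contrasts that is orthonormal for $\langle\cdot,\cdot\rangle$, each of its $d^2$ entries has variance at most $B/(2t)$. By Markov's inequality for the squared Frobenius error,
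\[
\tau\bPsi/2\preceq\widehat\bK\preceq2\tau\bPsi
\]
except with probability $2Bd^2/(tr_0)$.

Fix a contrast $\bu\ne\mathbf 0$, and let $\hat q=t^{-1}\sum_{i\le t}(\bu^T\mathbf D_{2i-1}^T\mathbf D_{2i}\bu)^2$. Each summand has mean $|\bu|^4$. Conditioning on $\mathbf D_{2i}$ and using the two moment bounds shows that its second moment is at most $B(B+1)|\bu|^8$. Hence $|\bu|^2/2\le\sqrt{\hat q}\le2|\bu|^2$ except with probability $2B(B+1)/t$. On these two events,
\[
\bPsi\preceq\widehat\bPsi:=\frac{8\sqrt{\hat q}}{\bu^T\widehat\bK\bu}\,\widehat\bK\preceq64\bPsi .
\]
Take $t$ to be a large enough multiple of $\lceil1+d^2/r_0\rceil$ that this fails with probability at most $\min(\alpha,\beta)/2$. For $C'$ large, the pilot uses at most half of each budget, and $\lfloor N/2\rfloor$ and $\lfloor n/2\rfloor$ satisfy the conditions of Theorem~\ref{upper}. Apply that theorem to new subjects with these budgets, the matrix $\widehat\bPsi$ and the errors $\alpha/2$ and $\beta/2$. Accept $\mathrm H_0$ if $\widehat\bPsi$ is undefined or has rank below $d$. Conditionally on a successful pilot, \eqref{model} holds for $\widehat\bPsi$, and the corresponding value of~\eqref{rate} is at most $192\Delta$.\qed

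\subsection{The example of Section~\ref{cube}}
The lower bound of order $k/n$ is Theorem~\ref{lower}(a). For the upper bound let $\eps^2=Ck/n$, and let $A$ be a large integer. Apply $G_2$ to $\mathrm{vec}\{\bX_i(\bP-\bPi)\}$ for two complete subjects, with target $\eps^2/(8c)$. Here $\gamma\le\eta\sqrt c$, so $\zeta\le4/C$ in Lemma~\ref{cheb}. Also draw $A$ pairs $(a,b)$ of independent uniform columns. Test each $\be_a-\be_b$ with target $\eps^2/(25c)$ on $\lfloor n/(6A)\rfloor$ further subjects, or on the two complete subjects if that number is below two. For these tests $\gamma\le5k/c$ and $t\ge n/(12A)$, so $\zeta\le1500A/C$. Reject on any signal. Both budgets are respected.

Suppose that $\|\bM\bP\|^2\ge\eps^2$ and that the first test does not meet its target, that is, $\|\bM(\bP-\bPi)\|^2<\eps^2/(8c)$. Then $\|\bM\bPi\|^2\ge\eps^2/2$. The coordinates of $\mathbf S^T(\be_a-\be_b)$ are independent and symmetric, with variance $2$ and kurtosis $2$. Thus $U=\|\bM\bPi(\be_a-\be_b)\|^2$ has $\E U=2\|\bM\bPi\|^2/c\ge\eps^2/c$ and $\E U^2\le3(\E U)^2$. By the Paley--Zygmund inequality, $U\ge\eps^2/(2c)$ with probability at least $1/12$. In that event
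\[
\|\bM(\be_a-\be_b)\|^2\ge(2^{-1/2}-1/2)^2\,\eps^2/c\ge\eps^2/(25c).
\]
So some test meets its target except with probability $(11/12)^A$. By Lemma~\ref{cheb}, taking $A$ and then $C$ large gives level $\alpha$ and power $1-\beta$.\qed

\begin{thebibliography}{99}
\bibitem[Arias-Castro(2012)]{AC} Arias-Castro, E. (2012). Detecting a vector based on linear measurements. \emph{Electronic Journal of Statistics} 6. arXiv:1112.6235.
\bibitem[Bai and Saranadasa(1996)]{BS} Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statistica Sinica} 6, 311--329.
\bibitem[Berman et~al.(2014)]{BRY} Berman, P., Raskhodnikova, S. and Yaroslavtsev, G. (2014). $L_p$-testing. \emph{Proceedings of the 46th ACM Symposium on Theory of Computing}.
\bibitem[Castro(2014)]{Castro} Castro, R.~M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. \emph{Bernoulli} 20, 2217--2246.
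\bibitem[Castro et~al.(2014)]{CLS} Castro, R.~M., Lugosi, G. and Savalle, P.-A. (2014). Detection of correlations with adaptive sensing. \emph{IEEE Transactions on Information Theory} 60. arXiv:1311.5366.
\bibitem[Chen and Qin(2010)]{CQ} Chen, S.~X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Annals of Statistics} 38, 808--835.
\bibitem[Deshpande et~al.(2006)]{DRVW} Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing} 2, 225--247.
\bibitem[Graf et~al.(2025)]{GTV} Graf, M., Thuot, V. and Verzelen, N. (2025). Clustering items through bandit feedback: finding the right feature out of many. arXiv:2503.11209.
\bibitem[Guruswami and Sinop(2012)]{GS} Guruswami, V. and Sinop, A.~K. (2012). Optimal column-based low-rank matrix reconstruction. \emph{Proceedings of the 23rd ACM--SIAM Symposium on Discrete Algorithms}.
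\bibitem[Haupt et~al.(2011)]{HCN} Haupt, J., Castro, R.~M. and Nowak, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. \emph{IEEE Transactions on Information Theory} 57, 6222--6235.
\bibitem[Jamieson et~al.(2016)]{JHR} Jamieson, K., Haas, D. and Recht, B. (2016). On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.
\bibitem[Kotekal and Gao(2021)]{KG} Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.
\bibitem[Laurent et~al.(2012)]{LLM} Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. \emph{Electronic Journal of Statistics} 6, 91--122.
\bibitem[Levin(1987)]{Levin} Levin, L.~A. (1987). One-way functions and pseudorandom generators. \emph{Combinatorica} 7, 357--363.
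\bibitem[Revuz and Yor(1999)]{RY} Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd edition. Springer.
\bibitem[Touloumis et~al.(2015)]{TTM} Touloumis, A., Tavar\'e, S. and Marioni, J.~C. (2015). Testing the mean matrix in high-dimensional transposable data. \emph{Biometrics} 71, 157--166. arXiv:1404.7683.
\end{thebibliography}

\end{document}
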